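# An L²-Accurate Score Saves Only a Polynomial Factor in Samples at Fixed Per-Coordinate Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data an $L^2$-accurate score estimator can replace when the target distribution on $\mathbb R^d$ satisfies no isoperimetric inequality. We assume a second moment of at most $d$ and work at fixed per-coordinate accuracy: squared score error $\eta d$ and Wasserstein error $\varepsilon\sqrt d$. We first prove that every such distribution is a finite mixture whose components, on average, have nearly the same score as the mixture and are close to Lipschitz images of a Gaussian. The Lipschitz constant does not depend on $d$. We then compare learning with and without a score. Suppose $N$ samples suffice to learn every distribution, of comparable second moment, for which a given vector field is an accurate score estimator. Then one universal estimator, which never sees the field, needs only $d^{C(\varepsilon,\eta)}N$ samples, up to constant factors in the tolerances. This estimator is not computationally efficient, and we show that its exponent cannot be bounded uniformly in $\varepsilon$ and $\eta$. Last, for a smooth target and a Lipschitz score estimator with sufficiently small per-coordinate error, we show that the Inexact Langevin Algorithm succeeds from $O(N/\varepsilon^2)$ data points.

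## 1 Introduction

Score-based methods learn a vector field from data and then use it to drive a sampler. The field is trained in $L^2$, but an $L^2$-accurate score need not determine the distribution. Wibisono and Yang [WY22] illustrate this with a mixture of two distant Gaussians, whose weights can be changed with almost no effect on the score. Samples must supply what the score leaves undetermined.

It is natural to expect that this is the smaller part of the problem. A score describes the local shape of a density throughout a high-dimensional space, and the weights seem a minor addition. We prove that, at fixed per-coordinate accuracy, the opposite holds. The samples needed to resolve what the score leaves open, multiplied by a polynomial in the dimension, are enough to learn the distribution with no score at all.

### 1.1 Related work

[WY22] prove that the Inexact Langevin Algorithm (ILA) has a stable KL guarantee under a log-Sobolev inequality (LSI), smoothness, and a bound on the moment generating function (MGF) of the score error. Their end-to-end result is at the population level. They ask what can be obtained from $L^2$ accuracy, and what the finite-sample complexity is. [CCSW26] show that Langevin dynamics is not robust to $L^2$ error, and [GTYZ26] give lower bounds for all algorithms under error conditions weaker than the MGF bound.

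Data can compensate for a weak score guarantee. [KV23, KLV24] initialize Langevin dynamics at samples, and [KLV24] show that $\tilde O(k)$ samples suffice for a mixture of $k$ smooth isoperimetric distributions. [BCE+22, LMR+24] show that, without isoperimetry, Markov dynamics still reach laws with small relative Fisher information. We use this last observation.

With samples alone, the minimax squared error for a Lipschitz score of a sub-Gaussian law is $n^{-2/(d+4)}$ up to logarithms [WWY24]. The closest work to ours is [Bal26]. It determines the sample complexity for laws with bounded curvature and uniformly bounded Gaussian posterior covariances, and this complexity is polynomial at fixed per-coordinate accuracy. It also constructs a family of smooth laws that share one accurate score and need $e^{cd}$ samples. These results concern particular classes, whereas our comparison holds for every vector field.

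Lipschitz transport from a Gaussian is known for strongly log-concave laws and several related classes [Caf00, MS21, FMS23]. General measures can be decomposed into concentrated or weakly correlated components at a controlled cost in entropy [Aus18, Eld20]. Our decomposition controls the cost in Fisher information, which is the quantity that score matching measures.

### 1.2 Our contribution

Our main tool is a decomposition theorem that assumes only a second moment bound (Theorem 1). It has two consequences.

- If an $L^2$-accurate score and $N$ samples identify a distribution, then the distribution is close to a mixture of $O(N/\varepsilon^2)$ laws with a dimension-free LSI constant (Theorem 2). This is a converse to the mixture guarantees of [KV23, KLV24], at a coarser accuracy.
- The score can then be discarded at a polynomial cost in samples (Theorem 3).

We also give a guarantee for ILA started from data (Theorem 4), and we show that the polynomial cost is necessary (Theorem 5).

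| Method | Uses the score | Further assumptions | Samples |
|---|---|---|---|
| Best estimator for the given score | yes | none | $N$ (Definition 2) |
| Universal estimator | no | none | $d^{C(\varepsilon,\eta)}N$ (Theorem 3) |
| ILA started from data | yes | smoothness, smaller score error | $O(N/\varepsilon^2)$ (Theorem 4) |

Table 1: Sample sizes for $W_1$ error $O(\varepsilon\sqrt d)$ under Assumptions 1 and 2.

## 2 Problem Setting

We observe independent samples from an unknown distribution $\nu$ on $\mathbb R^d$, $d\ge2$. When $\nu$ has a weakly differentiable density, its score is $s_\nu=\nabla\log\nu$. We call $\nu$ *$M$-smooth* if its density is positive and $s_\nu$ is $M$-Lipschitz. Throughout, $\varepsilon,\eta\in(0,1)$.

### 2.1 Sampling with an inexact score function

The Langevin dynamics for a smooth law $\mu$ is
$$dY_u=s_\mu(Y_u)\,du+\sqrt2\,dB_u.\tag{1}$$
We write $\delta_yP_u$ for its law at time $u$ when $Y_0=y$. ILA with vector field $s$ and step size $h$ is
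$$y_{k+1}=y_k+h\,s(y_k)+\sqrt{2h}\,z_k,\qquad z_k\sim\mathcal N(0,I_d)\text{ independent}.\tag{2}$$

### 2.2 Learning with an inexact score function

Let $s:\mathbb R^d\to\mathbb R^d$ be measurable. It need not be continuous or a gradient.

**Definition 1** (Laws consistent with $s$). For a weakly differentiable density $\rho$, let $\mathcal E_s(\rho)=\mathbb E_\rho\|s-s_\rho\|^2$. Define
$$\mathcal B(s,\eta)=\{\rho:\ \mathbb E_\rho\|X\|^2\le4d,\ \ \mathcal E_s(\rho)\le\eta d\}.$$

**Definition 2** (Sample complexity given $s$). $N(s,\eta,\varepsilon)$ is the least $m\ge1$ for which some estimator $\hat\rho$, using $m$ samples, satisfies
$$\mathbb P\big(W_1(\hat\rho,\rho)\le\varepsilon\sqrt d\big)\ge2/3\qquad\text{for every }\rho\in\mathcal B(s,\eta).$$
The estimator may depend on all of $s$ and use unlimited computation.

### 2.3 Notations and definitions

$W_p$ is the Wasserstein distance, $H_\nu(\rho)$ the KL divergence of $\rho$ with respect to $\nu$, and $J_\nu(\rho)=\mathbb E_\rho\|\nabla\log(d\rho/d\nu)\|^2$ the relative Fisher information. We write $I(\rho)=\mathbb E_\rho\|s_\rho\|^2$ for the Fisher information and $S(\rho)=-\int\rho\log\rho$ for the entropy. The functionals $I$, $J_\nu$ and $\mathcal E_s$ are convex. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

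A law $\nu$ is $\alpha$-LSI if $H_\nu\le J_\nu/(2\alpha)$. By [OV00], this implies
$$W_2^2(\rho,\nu)\le J_\nu(\rho)/\alpha^2.\tag{3}$$

Let $\gamma_t=\mathcal N(0,tI_d)$. We use the following standard facts about a law $\rho$ with finite second moment:
$$-\nabla^2\log(\rho*\gamma_t)\preceq \frac{I_d}{t},\qquad I(\rho*\gamma_t)\le\min\Big\{\frac dt,\,I(\rho)\Big\},\qquad \frac{d}{dt}S(\rho*\gamma_t)=\frac12I(\rho*\gamma_t).\tag{4}$$
In particular, $I(\rho*\gamma_t)$ is nonincreasing in $t$.

**Definition 3** (Lipschitz generators). For an integer $\Lambda\ge1$, $\mathcal G_\Lambda$ is the set of laws of $G(Z)$, where $Z\sim\mathcal N(0,I_{\Lambda d})$ and $G:\mathbb R^{\Lambda d}\to\mathbb R^d$ is $\Lambda$-Lipschitz. Every such law is $\Lambda^{-2}$-LSI.

## 3 Main results

### 3.1 Decomposition of an arbitrary distribution

**Assumption 1** (Second moment). $\mathbb E_\nu\|X\|^2\le d$.

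**Theorem 1** (Decomposition). *There is an integer $\Lambda=\Lambda(\varepsilon,\eta)\le\exp(C_0\,\eta^{-11}\varepsilon^{-24})$, with $C_0$ absolute, such that the following holds. If $\nu$ satisfies Assumption 1, then $\nu=\sum_j\pi_j\rho_j$ for a finite mixture in which each $d\rho_j/d\nu$ is smooth and positive, and there are $g_j\in\mathcal G_\Lambda$ with*
$$\sum_j\pi_j\,J_\nu(\rho_j)\le\eta d,\qquad\sum_j\pi_j\,W_2^2(\rho_j,g_j)\le\varepsilon^2d.$$

Here $\nu$ need not have a density. Either inequality is easy to satisfy alone: take one component for the first, and very small components for the second. The theorem gives both at once, with $\eta$ as small as we like compared with $\varepsilon$.

The proof has two main steps. The first replaces a Gaussian smoothing of $\nu$ by smooth laws with almost no increase in Fisher information. Gaussian smoothing alone is not enough, since (4) bounds the Hessian on one side only.

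**Lemma 1.** *Let $\nu$ have finite second moment, let $p=\nu*\gamma_t$, and let $0<\lambda\le t/20$. There is a finite mixture $\bar\mu=\sum_i\omega_i\mu_i$ of $(1/\lambda)$-smooth laws such that*
$$W_2^2(\bar\mu,p)\le2\lambda d,\qquad\sum_i\omega_iI(\mu_i)\le I(p)+5\lambda d/t^2.$$

The second step splits a smooth law according to the starting point of its Langevin dynamics.

**Lemma 2.** *Let $\mu$ be $M$-smooth with finite second moment, and let $Y\sim\mu$. Along (1),*
$$\int_{1/M}^\infty\mathbb E\,J_\mu(\delta_YP_u)\,du\le2M\,\mathbb E\|Y\|^2.$$
*Whenever the integrand is finite, $\mathbb E\,I(\delta_YP_u)=I(\mu)+\mathbb E\,J_\mu(\delta_YP_u)$.*

Each $\delta_yP_u$ can be approximated by finitely many steps of (2), which form a Lipschitz function of the Gaussian increments. We then transfer this decomposition to $\nu$ itself, using a noise level at which the Fisher information changes slowly. The proofs are in Appendix 8.1.

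### 3.2 Learning without the score

**Assumption 2** ($L^2$ error). $\nu$ has a weakly differentiable density, and $\mathbb E_\nu\|s-s_\nu\|^2\le\eta d/16$.

In the rest of this section, $N=N(s,\eta,\varepsilon)$.

**Theorem 2** (Few components). *Suppose Assumptions 1 and 2 hold, and let $\Lambda=\Lambda(\varepsilon,\eta/16)$. For every integer $k\ge100N/\varepsilon^2$ there are $g_1,\dots,g_k\in\mathcal G_\Lambda$ with*
$$W_1\Big(\nu,\frac1k\sum_{i=1}^kg_i\Big)\le4\varepsilon\sqrt d.$$

**Theorem 3** (Universal estimator). *There are a constant $C=C(\varepsilon,\eta)$ and an estimator $\hat\nu$, depending only on $d,\varepsilon,\eta$ and $n$ samples, with the following property. For every pair $(\nu,s)$ satisfying Assumptions 1 and 2, if $n\ge d^{C}N$, then*
$$\mathbb P\big(W_1(\hat\nu,\nu)\le18\varepsilon\sqrt d\big)\ge0.9.$$
*One may take $C=\exp(O(\eta^{-11}\varepsilon^{-24}))$.*

The estimator is given neither $s$ nor $N$. We describe it in Section 5.

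Theorem 1 does not bound the number of components. The bound comes from the next lemma. Most random submixtures of the components lie in $\mathcal B(s,\eta)$, so they can be learned from $N$ samples. This is possible only if the components that were never sampled have little effect.

**Lemma 3.** *Let $\nu$ satisfy Assumption 1. Let $\rho_1,\dots,\rho_k$ be i.i.d. random laws with $\mathbb E\rho_1=\nu$ and $\mathbb E\,\mathcal E_s(\rho_1)\le\eta d/4$. If $k\ge100N/\varepsilon^2$, then*
$$\mathbb E\,W_1\Big(\frac1k\sum_i\rho_i,\ \nu\Big)\le3\varepsilon\sqrt d.$$

We prove Lemma 3 and Theorem 2 in Appendix 8.2, and Theorem 3 in Appendix 8.3.

### 3.3 The inexact Langevin algorithm started from data

**Assumption 3** (Smoothness). For some $L\ge1$, $\nu$ is $L$-smooth and $s$ is $L$-Lipschitz.

**Theorem 4** (ILA). *Let $T=\lceil32L/\eta\rceil$ and $\delta=\varepsilon^2e^{-2L(1+T)}/16$. Suppose Assumptions 1 and 3 hold and $\mathbb E_\nu\|s-s_\nu\|^2\le\delta d$. Let $h\le\delta$, with $1/h$ an integer.*

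*Draw $k\ge100N/\varepsilon^2$ samples from $\nu$. Start (2) at a uniformly chosen sample, and stop at a step $K$ chosen uniformly subject to $1\le Kh<1+T$. Then the law $\hat\rho$ of the output, conditional on the samples, satisfies*
$$\mathbb E\,W_1(\hat\rho,\nu)\le4\varepsilon\sqrt d.$$

The proof is in Appendix 8.4. The number of steps can be chosen independently of $d$, and no spectral gap or mixture structure is assumed. The score tolerance $\delta$ is also independent of $d$, but it is much smaller than the tolerance $\eta$ in the benchmark $N$.

## 4 Comparing different target assumptions

**Comparing with LSI.** Suppose an $\alpha$-LSI density $\nu$ satisfies Assumption 1. Apply Theorem 1 with $\eta\le\alpha^2\varepsilon^2$. By (3), $\sum_j\pi_jW_2(\nu,g_j)\le2\varepsilon\sqrt d$, so a single Lipschitz generator approximates $\nu$.

**Comparing with mixtures.** The example in [WY22] is a mixture of LSI laws. For such targets, the number of components controls $N$.

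**Proposition 1.** *Let $\nu$ be a mixture of $k$ $\alpha$-LSI laws with positive $C^1$ densities. If $\eta\le\alpha^2\varepsilon^2/81$, then $N(s_\nu,\eta,\varepsilon)\le C(\varepsilon)\,k$.*

Under Assumption 1, Theorem 3 therefore learns these mixtures from $k\,d^{C(\varepsilon,\alpha)}$ samples. No condition on the weights, separation or curvature is needed.

**The polynomial factor.** A score can save an arbitrarily large power of the dimension.

**Theorem 5** (Lower bound). *For every integer $\ell\ge1$ there are $\varepsilon,\eta,c>0$ such that, for all large even $d$, there is a finite family $\mathcal F$ of laws satisfying Assumption 1 with these properties.*

1. *$N(s_\nu,\eta,\varepsilon)=1$ for every $\nu\in\mathcal F$.*
2. *Any estimator that sees only samples, and has $W_1$ error at most $18\varepsilon\sqrt d$ with probability at least $0.9$ on all of $\mathcal F$, needs at least $c\,d^\ell$ samples.*

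Both proofs are in Appendix 8.5. The construction uses random polynomials, in the spirit of the lower bounds in [Bal26].

## 5 The universal estimator

Let $\Pi$ be the Euclidean projection onto the centered ball of radius $R=\sqrt d/\varepsilon$. We write $\Pi\rho$ for the image of a law $\rho$ under $\Pi$.

**Lemma 4.** *There is a finite set $\mathcal M$ of laws on this ball such that $\Pi g$ is within $\varepsilon\sqrt d$ of $\mathcal M$ in $W_1$ for every $g\in\mathcal G_\Lambda$, and*
$$\log|\mathcal M|\le d\,(\Lambda d+1)^{\lceil4\Lambda^2/\varepsilon^2\rceil}\log(5/\varepsilon^2).$$

**Lemma 5.** *Let $\mathcal Q$ be a finite set of laws on this ball, and let $\mathbb E_\rho\|X\|^2\le4d$. From $n\ge2\varepsilon^{-4}\log(20|\mathcal Q|^2)$ samples of $\rho$, one can select $\hat q\in\mathcal Q$ such that, with probability at least $0.9$,*
$$W_1(\hat q,\rho)\le3\min_{q\in\mathcal Q}W_1(q,\Pi\rho)+3\varepsilon\sqrt d.$$

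Lemma 4 uses Hermite truncation, as in the study of scalar Lipschitz functions in [BK25]. Lemma 5 is the minimum-distance method of [Yat85].

To define $\hat\nu$, take $\Lambda=\Lambda(\varepsilon,\eta/16)$ and
$$k=\left\lfloor\frac{n\varepsilon^4}{6+4\log|\mathcal M|}\right\rfloor.\tag{5}$$
Then apply Lemma 5 to the equal-weight mixtures of $k$ elements of $\mathcal M$.

The empirical kernel density estimator considered in [WY22] does not adapt in this way. Let $\nu=\mathcal N(0,I_d)$, for which $N(s_\nu,\varepsilon^2,\varepsilon)=1$ by (3), and let $\nu_n$ be the empirical measure. Since $S(\nu_n*\gamma_t)\le\log n+S(\gamma_t)$,
$$\mathbb E\,H_{\nu*\gamma_t}(\nu_n*\gamma_t)=S(\nu*\gamma_t)-\mathbb E\,S(\nu_n*\gamma_t)\ge\frac d2\log(1+1/t)-\log n.$$
At any fixed bandwidth, a small per-coordinate KL error therefore requires exponentially many samples.

## 6 Application to SGM

Score-based generative models (SGM) use the scores of $\nu*\gamma_t$ over a range of noise levels [CCL+22]. Our estimator provides these scores, with an integrated $L^2$ guarantee above any fixed level.

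**Corollary 1.** *In the setting of Theorem 3, suppose also that $\mathbb E_\nu\|X\|^4\le d^2$. Let $\tilde\nu$ be the projection of $\hat\nu$ onto the centered ball of radius $\varepsilon^{-1/3}\sqrt d$. With probability at least $0.9$, we have $W_2^2(\tilde\nu,\nu)\le40\varepsilon^{2/3}d$ and, for every $t>0$,*
$$H_{\nu*\gamma_t}(\tilde\nu*\gamma_t)\le\frac{20\varepsilon^{2/3}d}{t},\qquad
\int_t^\infty\mathbb E_{\nu*\gamma_a}\|s_{\tilde\nu*\gamma_a}-s_{\nu*\gamma_a}\|^2\,da\le\frac{40\varepsilon^{2/3}d}{t}.$$

The proof is in Appendix 8.6.

## 7 Conclusion and discussion

At fixed per-coordinate accuracy, any superpolynomial cost of learning a distribution remains after an $L^2$-accurate score is supplied, when that score is the only side information. Up to a polynomial factor, the cost is that of resolving the ambiguity seen in the two-Gaussian example of [WY22].

The results have three limitations. They give no useful bound when the total score error is of order one, since then $\eta$ is of order $1/d$. The universal estimator is an exhaustive search. The exponent $C(\varepsilon,\eta)$ is very large, and we do not know its true growth rate.

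It also remains open whether Theorem 3 holds when $\mathcal B(s,\eta)$ is defined by an MGF bound. Our components are only guaranteed to be $L^2$-consistent with $s$, so the proof does not cover that smaller class.

## 8 Appendix

### 8.1 Proof of Theorem 1

Besides Lemmas 1 and 2, we need three auxiliary results. The first concerns the regularization of [LL86], and the second is an estimate of the type proved in [PW16].

**Lemma 6.** *Suppose $F-\frac\kappa2\|\cdot\|^2$ is concave on $\mathbb R^d$ and $0<\lambda\le1/(2\kappa)$. Put $\theta=1-\kappa\lambda$ and*
$$F^\lambda(y)=\sup_z\Big\{F(z)-\frac{\|z-y\|^2}{2\lambda}\Big\}.$$
*Then $F^\lambda$ has a $(1/\lambda)$-Lipschitz gradient, and*
$$F+\frac{\lambda\theta}2\|\nabla F^\lambda\|^2\le F^\lambda\le F+\frac\lambda{2\theta}\|\nabla F\|^2.$$
*The upper bound holds wherever $F$ is differentiable.*

**Lemma 7.** *If $\rho,\rho'$ have finite second moments and $w=W_2(\rho,\rho')$, then*
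$$|S(\rho*\gamma_t)-S(\rho'*\gamma_t)|\le w\sqrt{d/t}+w^2/(2t).$$

**Lemma 8.** *Let $\mu$ be $M$-smooth with finite second moment, and let $s$ be $M$-Lipschitz with $\mathbb E_\mu\|s-s_\mu\|^2\le\zeta^2$. Run (1) and (2) with the same Brownian motion from $Y_0=y_0\sim\mu$, with $h\le1/M$. For $kh\le u\le(k+1)h$,*
$$\|Y_u-y_k\|_{L^2}\le e^{Mkh}\big(3\sqrt{hd}+\zeta/M\big).$$

#### 8.1.1 Proof of Lemma 6

The function $F^\lambda+\|\cdot\|^2/(2\lambda)$ is a supremum of affine functions, so it is convex. The quadratic form
$$\kappa\|z\|^2-\|z-y\|^2/\lambda-(\kappa/\theta)\|y\|^2$$
is negative semidefinite. Hence $F^\lambda-\frac\kappa{2\theta}\|\cdot\|^2$ is a partial supremum of a jointly concave function, so it is concave. Since $\kappa/\theta\le1/\lambda$, these two facts show that $\nabla F^\lambda$ exists and is $(1/\lambda)$-Lipschitz.

The objective defining $F^\lambda(y)$ is $(\theta/\lambda)$-strongly concave in $z$, and its maximizer $z_*$ satisfies $z_*-y=\lambda\nabla F^\lambda(y)$. Comparing its values at $z_*$ and at $y$ gives the lower bound.

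For the upper bound, substitute $F(z)\le F(y)+\langle\nabla F(y),z-y\rangle+\frac\kappa2\|z-y\|^2$ and maximize over $z$. ∎

#### 8.1.2 Proof of Lemma 7

Let $V=-\log(\rho*\gamma_t)$. Couple $Y\sim\rho*\gamma_t$ and $Y'\sim\rho'*\gamma_t$ with $\|Y-Y'\|_{L^2}\le w$. Nonnegativity of KL divergence and (4) give
$$S(\rho'*\gamma_t)\le\mathbb EV(Y')\le\mathbb EV(Y)+\mathbb E\langle\nabla V(Y),Y'-Y\rangle+\frac{w^2}{2t}.$$
Now use $\mathbb EV(Y)=S(\rho*\gamma_t)$ and $\mathbb E\|\nabla V(Y)\|^2\le d/t$. Exchanging $\rho$ and $\rho'$ gives the other direction. ∎

#### 8.1.3 Proof of Lemma 8

Integration by parts gives $I(\mu)=-\mathbb E_\mu\nabla\!\cdot s_\mu\le Md$. By stationarity,
$$\|Y_u-Y_{kh}\|_{L^2}\le h\sqrt{Md}+\sqrt{2hd}\le3\sqrt{hd}.$$
Therefore $e_k=\|Y_{kh}-y_k\|_{L^2}$ satisfies $e_0=0$ and
$$e_{k+1}\le(1+Mh)e_k+h(3M\sqrt{hd}+\zeta).$$
It follows that $e_k\le(e^{Mkh}-1)(3\sqrt{hd}+\zeta/M)$. The triangle inequality completes the proof. ∎

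#### 8.1.4 Proof of Lemma 1

Write $p=e^{-V}$, and set $b=1/(\lambda t)$, $\kappa=2/t$ and $\theta=1-\kappa\lambda\ge0.9$. Choose points $x_1,\dots,x_m$ and a measurable map $a_0:\mathbb R^d\to\{1,\dots,m\}$ so that
$$\zeta^2=\mathbb E_p\|Y-x_{a_0(Y)}\|^2$$
is as small as we wish. Let $q\in\mathbb R^m$ be the law of $a_0(Y)$ under $p$, and put
$$A=b\zeta^2+\theta^{-1}\big(\sqrt{I(p)}+\zeta/t\big)^2.$$

Call $(\mu,a)$ *admissible* if $\mu$ is $(1/\lambda)$-smooth with finite second moment and $a:\mathbb R^d\to\{1,\dots,m\}$ is measurable. For such a pair, let $q(\mu,a)$ be the law of $a(Y)$ under $\mu$, and let
$$c(\mu,a)=\theta I(\mu)+b\,\mathbb E_\mu\|Y-x_{a(Y)}\|^2.$$

**Step 1: one linear constraint.** We claim that for every $w\in\mathbb R^m$ there is an admissible pair with
$$c(\mu,a)+\langle w,q(\mu,a)-q\rangle\le A.\tag{6}$$
By adding a constant to all coordinates of $w$, we may assume $\langle w,q\rangle=0$. Define
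$$\phi_j(y)=b\|y-x_j\|^2+w_j,\qquad F_j=V+\tfrac\lambda2\phi_j,\qquad F=\min_jF_j,$$
and let $a(y)$ be the first minimizing index. By (4), $\nabla^2F_j\preceq\kappa I_d$. So Lemma 6 applies to each $F_j$ and to $F$.

Let $\mu=e^{-F^\lambda}/Z$. Since $F^\lambda\ge V+\frac\lambda2\min_jw_j$, the constant $Z$ is finite and $\mu$ is bounded by a multiple of $p$. Thus $(\mu,a)$ is admissible.

We have $Z=\mathbb E_pe^{V-F^\lambda}$ and $1/Z=\mathbb E_\mu e^{F^\lambda-V}$. Applying Jensen's inequality to each gives
$$\mathbb E_\mu[F^\lambda-V]\le-\log Z\le\mathbb E_p[F^\lambda-V].\tag{7}$$
Both expectations are finite, because $V$ and $F^\lambda$ grow at most quadratically.

By the lower bound in Lemma 6, the left side of (7) is at least
$$\tfrac\lambda2\big(c(\mu,a)+\langle w,q(\mu,a)\rangle\big).$$
For the right side, take $j=a_0(y)$ and use the upper bound:
$$F^\lambda(y)\le F_j^\lambda(y)\le V(y)+\frac\lambda2\phi_j(y)+\frac\lambda{2\theta}\Big\|\nabla V(y)+\frac{y-x_j}t\Big\|^2.$$
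Averaging under $p$ shows that the right side of (7) is at most $\lambda A/2$. This proves (6).

**Step 2: separation.** Let $\mathcal K\subset\mathbb R^{m+1}$ be the closed convex hull of the points $(q(\mu,a),c)$, where $(\mu,a)$ is admissible and $c\ge c(\mu,a)$. Suppose $(q,A)\notin\mathcal K$. Then there are $w\in\mathbb R^m$, $\beta\ge0$ and $\xi>0$ such that
$$\langle w,q(\mu,a)-q\rangle+\beta\big(c(\mu,a)-A\big)\ge\xi$$
for all admissible pairs. If $\beta>0$, this contradicts (6) for $w/\beta$. If $\beta=0$, it contradicts (6) for a large multiple of $w$, since $c(\mu,a)\ge0$. Hence $(q,A)\in\mathcal K$.

**Step 3: conclusion.** There are therefore finite convex combinations with $\sum_i\omega_ic(\mu_i,a_i)\le A+o(1)$ and $\sum_i\omega_iq(\mu_i,a_i)\to q$. On the finite set $\{x_1,\dots,x_m\}$, the last convergence also holds in $W_2$. Consequently
$$\sum_i\omega_iI(\mu_i)\le A/\theta+o(1),\qquad W_2(\bar\mu,p)\le\sqrt{A/b}+\zeta+o(1).$$
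As $\zeta\to0$, we have $A\to I(p)/\theta$. The lemma follows from $I(p)\le d/t$, $\theta^{-2}<1+5\lambda/t$ and $\theta^{-1}<2$. ∎

#### 8.1.5 Proof of Lemma 2

We use coupling by change of measure [ATW06]. Let $Y_u$ solve (1) from $y$, and for $0\le u\le1/M$ set
$$\tilde Y_u=Y_u+(1-Mu)(y'-y).$$
This process starts at $y'$ and agrees with $Y$ at time $1/M$. Its drift differs from $s_\mu(\tilde Y_u)$ by at most $2M\|y-y'\|$. Girsanov's theorem and data processing give
$$H_{\delta_{y'}P_{1/M}}(\delta_yP_{1/M})\le\frac1{4M}\big(2M\|y-y'\|\big)^2=M\|y-y'\|^2.$$
Average over independent $y,y'\sim\mu$. By convexity of KL divergence, $\mathbb E\,H_\mu(\delta_YP_{1/M})\le2M\,\mathbb E\|Y\|^2$.

For a semiconvex potential, the decrease of $H_\mu$ along (1) equals the time integral of $J_\mu$ [AGS08, Chapter 11]. This proves the first claim.

If $\rho$ has finite second moment and $J_\mu(\rho)<\infty$, integration by parts gives
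$$I(\rho)-J_\mu(\rho)=-\mathbb E_\rho\big[2\nabla\!\cdot s_\mu+\|s_\mu\|^2\big].$$
The right side is linear in $\rho$ and equals $I(\mu)$ at $\rho=\mu$. Since $\mathbb E\,\delta_YP_u=\mu$, the second claim follows. ∎

#### 8.1.6 Proof of Theorem 1

**Step 1: choosing a noise level.** Set
$$\tau=\frac{\varepsilon^2}{16},\qquad n_0=\Big\lceil\frac4{\eta\tau}\Big\rceil,\qquad\sigma=\frac\tau{2n_0},\qquad\lambda=\frac{\eta^2\sigma^3}{1600},\qquad M=\frac1\lambda.$$
On $[\tau,2\tau]$, the function $t\mapsto I(\nu*\gamma_t)$ decreases by at most $d/\tau$. Split this interval into $n_0$ equal parts. For one of them, $[t,t+2\sigma]$, the law $p=\nu*\gamma_t$ satisfies
$$I(p)\le I(p*\gamma_{2\sigma})+\eta d/4.\tag{8}$$

**Step 2: decomposing a nearby law.** Let $\bar\mu=\sum_i\omega_i\mu_i$ be the mixture from Lemma 1. Its second moment is at most $(\sqrt{1+t}+\sqrt{2\lambda})^2d\le2d$. Our parameters also satisfy $5\lambda/t^2\le\eta/4$.

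Draw $i$ with law $\omega$, draw $Y_0\sim\mu_i$, and run (1) for $\mu_i$. Averaging Lemma 2 over $i$ bounds the time integral of the expected relative Fisher information by $4Md$. So there is a deterministic time $u\in[1/M,\ 1/M+16M/\eta]$ at which this expectation is at most $\eta d/4$. At that time,
$$\mathbb E\,I\big(\mathrm{Law}(Y_u\mid i,Y_0)\big)\le I(p)+\eta d/2.$$

Let $Q:\mathbb R^d\to\mathbb R^d$ be a quantizer with finite range, and put $U=(i,Q(Y_0))$. Index the values of $U$ that have positive probability by $j$. Let $\pi_j=\mathbb P(U=j)$ and $r_j'=\mathrm{Law}(Y_u\mid U=j)$. By convexity,
$$\sum_j\pi_jI(r_j')\le I(p)+\eta d/2.\tag{9}$$

**Step 3: the generators.** Let $g_j$ be the law of $K$ steps of (2), with $h=u/K$, using the field $s_{\mu_i}$ and the initial point $Q(Y_0)$ specified by $U=j$. Each drift step is $(1+Mh)$-Lipschitz. So the output is $e^{Mu}$-Lipschitz in the initial point and $\sqrt{2u}\,e^{Mu}$-Lipschitz in $(z_0,\dots,z_{K-1})$.

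The Brownian motion is independent of $U$. Lemma 8 therefore gives
$$\Big(\sum_j\pi_jW_2^2(r_j',g_j)\Big)^{1/2}\le e^{Mu}\big(3\sqrt{hd}+\|Y_0-Q(Y_0)\|_{L^2}\big)\le\frac{\varepsilon\sqrt d}4,\tag{10}$$
once $Q$ is fine enough and $h\le\min\{1/M,\ \varepsilon^2e^{-2Mu}/576\}$.

We have $M=O(\eta^{-5}\varepsilon^{-12})$ and $Mu=O(\eta^{-11}\varepsilon^{-24})$. Thus $K$ and the Lipschitz constant are both bounded by an integer $\Lambda$ of the stated size, and $g_j\in\mathcal G_\Lambda$.

**Step 4: transferring the decomposition.** Since $Y_u\sim\bar\mu$, we can extend the probability space by $Y\sim p$ with $\mathbb E\|Y-Y_u\|^2\le2\lambda d$. Let $r_j=\mathrm{Law}(Y\mid U=j)$. Then
$$\sum_j\pi_jr_j=p,\qquad\sum_j\pi_jW_2^2(r_j,r_j')\le2\lambda d.$$
Use (4), then Lemma 7 at the levels $\sigma$ and $2\sigma$, and then (4) again:
$$\begin{aligned}
\sigma\sum_j\pi_jI(r_j*\gamma_{2\sigma})
&\le2\sum_j\pi_j\big[S(r_j*\gamma_{2\sigma})-S(r_j*\gamma_\sigma)\big]\\
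&\le2\sum_j\pi_j\big[S(r_j'*\gamma_{2\sigma})-S(r_j'*\gamma_\sigma)\big]+4d\big(\sqrt{2\lambda/\sigma}+\lambda/\sigma\big)\\
&\le\sigma\sum_j\pi_jI(r_j')+10d\sqrt{\lambda/\sigma}.
\end{aligned}$$
The last term equals $\sigma\eta d/4$. Put $t'=t+2\sigma$ and $p'=\nu*\gamma_{t'}$. Together with (8) and (9), this yields
$$\sum_j\pi_jI(r_j*\gamma_{2\sigma})\le I(p')+\eta d.\tag{11}$$

The functions $\psi_j=\pi_j(r_j*\gamma_{2\sigma})/p'$ are smooth and positive, and they sum to one. The score of $r_j*\gamma_{2\sigma}$ is $s_{p'}+\nabla\log\psi_j$. When we expand the squares in (11), the cross terms vanish because $\sum_j\nabla\psi_j=0$. Hence
$$\mathbb E_{p'}\sum_j\frac{\|\nabla\psi_j\|^2}{\psi_j}\le\eta d.\tag{12}$$

**Step 5: returning to $\nu$.** Let $\chi_j=\psi_j*\gamma_{t'}$. These functions are smooth and positive, they sum to one, and $\mathbb E_\nu\chi_j=\pi_j$. Define $\rho_j=\chi_j\nu/\pi_j$, so that $\nu=\sum_j\pi_j\rho_j$.

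By (12), $\nabla\psi_j$ is integrable under $\mathcal N(x,t'I_d)$ for $\nu$-almost every $x$. At such points $\nabla\chi_j=(\nabla\psi_j)*\gamma_{t'}$, and Cauchy–Schwarz gives
$$\frac{\|\nabla\chi_j\|^2}{\chi_j}\le\frac{\|\nabla\psi_j\|^2}{\psi_j}*\gamma_{t'}.$$
Integrating against $\nu$ and summing over $j$ proves $\sum_j\pi_jJ_\nu(\rho_j)\le\eta d$.

Finally, draw $X\sim\nu$, add independent noise with law $\gamma_{t'}$ to obtain $X'$, and choose the label $j$ with probability $\psi_j(X')$. Given this label, $X\sim\rho_j$ and $X'\sim r_j*\gamma_{2\sigma}$. Apply the triangle inequality along $\rho_j,\ r_j*\gamma_{2\sigma},\ r_j,\ r_j',\ g_j$, and use (10):
$$\Big(\sum_j\pi_jW_2^2(\rho_j,g_j)\Big)^{1/2}\le\big(\sqrt{2\tau}+\sqrt{2\sigma}+\sqrt{2\lambda}+\varepsilon/4\big)\sqrt d\le\varepsilon\sqrt d.\qquad∎$$

### 8.2 Proof of Theorem 2

#### 8.2.1 Proof of Lemma 3

Let $\bar\rho=\frac1k\sum_i\rho_i$. By convexity and Markov's inequality, each of the two conditions defining $\mathcal B(s,\eta)$ fails for $\bar\rho$ with probability at most $1/4$. So $\bar\rho\in\mathcal B(s,\eta)$ with probability at least $1/2$.

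Generate $N$ samples from $\bar\rho$ by choosing independent uniform indices and sampling the corresponding components. Apply the estimator of Definition 2. Its output $\hat\rho$ is within $\varepsilon\sqrt d$ of $\bar\rho$ with probability at least $1/3$.

Now replace every component whose index was chosen by a fresh independent copy, and call the new average $\bar\rho'$. Then $\bar\rho'$ has the same law as $\bar\rho$ and is independent of $\hat\rho$.

The independent coupling gives
$$\mathbb E\,W_1^2(\rho_1,\rho_2)\le\mathbb E_{\nu\otimes\nu}\|X-X'\|^2\le2d.\tag{13}$$
Hence $\mathbb E\,W_1(\bar\rho,\bar\rho')\le(N/k)\sqrt{2d}$. By Markov's inequality, this distance exceeds $17(N/k)\sqrt d$ with probability at most $1/12$.

Put $a=(\varepsilon+17N/k)\sqrt d$. We have shown that $W_1(\hat\rho,\bar\rho')\le a$ with probability at least $1/4$. By independence, there is a deterministic law $q$ with
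$$\mathbb P\big(W_1(q,\bar\rho)\le a\big)\ge1/4.$$

Replacing one component $\rho_i$ by $\rho_i'$ changes $W_1(q,\bar\rho)$ by at most $W_1(\rho_i,\rho_i')/k$. The Efron–Stein inequality and (13) give $\operatorname{Var}W_1(q,\bar\rho)\le d/k$. Chebyshev's inequality then implies
$$\mathbb E\,W_1(q,\bar\rho)\le a+2\sqrt{d/k}\le1.37\,\varepsilon\sqrt d.$$
Since $\mathbb E\bar\rho=\nu$, convexity gives the same bound for $W_1(q,\nu)$. Adding the two bounds proves the lemma. ∎

#### 8.2.2 Proof of Theorem 2

Apply Theorem 1 with $\eta/16$ in place of $\eta$, and let $U$ have law $\pi$. Since $\mathbb E\rho_U=\nu$,
$$\mathbb E\,\mathcal E_s(\rho_U)\le2\,\mathcal E_s(\nu)+2\,\mathbb E\,J_\nu(\rho_U)\le\eta d/4.\tag{14}$$
Let $U_1,\dots,U_k$ be independent copies of $U$. By Lemma 3 and Theorem 1,
$$\mathbb E\,W_1\Big(\nu,\frac1k\sum_ig_{U_i}\Big)\le3\varepsilon\sqrt d+\mathbb E\,W_1(\rho_U,g_U)\le4\varepsilon\sqrt d.$$
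Some realization therefore satisfies the claimed bound. ∎

### 8.3 Proof of Theorem 3

#### 8.3.1 Proof of Lemma 4

Let $G$ generate $g$, and put $F=\Pi\circ G$. Each of the $d$ coordinates of $F$ is $\Lambda$-Lipschitz. Let $F_m$ be the component of $F$ of Hermite degree $m$. Then
$$\sum_mm\,\mathbb E\|F_m(Z)\|^2=\mathbb E\|DF(Z)\|_{\rm HS}^2\le\Lambda^2d.$$
So truncation at degree $\ell=\lceil4\Lambda^2/\varepsilon^2\rceil$ has $L^2$ error at most $\varepsilon\sqrt d/2$.

The truncation lies in the ball of radius $R$ in a Hilbert space of dimension $D\le d(\Lambda d+1)^\ell$. That ball has an $(\varepsilon\sqrt d/2)$-net with at most $(1+4/\varepsilon^2)^D$ points. Let $\mathcal M$ consist of the laws of $\Pi(P(Z))$, with $P$ in this net. Since $\Pi$ is 1-Lipschitz and $\Pi\circ F=F$, the lemma follows. ∎

#### 8.3.2 Proof of Lemma 5

For each pair $q,q'\in\mathcal Q$, fix a 1-Lipschitz function $f$ with $\mathbb E_qf-\mathbb E_{q'}f=W_1(q,q')$. Let $\hat m_f$ be the average of $f$ over the projected samples. Choose $\hat q\in\mathcal Q$ to minimize $\max_f|\mathbb E_qf-\hat m_f|$.

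Each $f$ has oscillation at most $2R$ on the ball. By Hoeffding's inequality, all the $\hat m_f$ are within $\varepsilon\sqrt d$ of $\mathbb E_{\Pi\rho}f$, except with probability at most $2|\mathcal Q|^2e^{-n\varepsilon^4/2}\le0.1$.

Let $q_*\in\mathcal Q$ be closest to $\Pi\rho$, at distance $\Delta$. On the event above, both $q_*$ and $\hat q$ have objective value at most $\Delta+\varepsilon\sqrt d$. The test function for this pair gives $W_1(\hat q,q_*)\le2\Delta+2\varepsilon\sqrt d$. Finally,
$$W_1(\Pi\rho,\rho)\le\mathbb E_\rho(\|X\|-R)_+\le\frac{\mathbb E_\rho\|X\|^2}{4R}\le\varepsilon\sqrt d.$$
The triangle inequality completes the proof. ∎

#### 8.3.3 Proof of Theorem 3

With $k$ as in (5), the candidate set has at most $|\mathcal M|^k$ elements, so the sample size condition of Lemma 5 holds.

By Lemma 4 and $d\ge2$, there is a constant $C$ of the stated size for which $n\ge d^CN$ implies $k\ge100N/\varepsilon^2$. Theorem 2 and Lemma 4 then provide a candidate within $5\varepsilon\sqrt d$ of $\Pi\nu$. Lemma 5 gives an error of at most $(3\cdot5+3)\varepsilon\sqrt d$. ∎

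### 8.4 Proof of Theorem 4

Let $P_u$ be the Langevin semigroup of $\nu$, and define
$$\rho_x=\frac1T\int_1^{1+T}\delta_xP_u\,du.$$
For $X\sim\nu$, stationarity gives $\mathbb E\rho_X=\nu$. Lemma 2 and convexity give
$$\mathbb E\,J_\nu(\rho_X)\le2Ld/T\le\eta d/16.$$
Since $\delta\le\eta/16$, the calculation in (14) applies to $\rho_X$. By Lemma 3, the samples $X_1,\dots,X_k$ satisfy
$$\mathbb E\,W_1\Big(\frac1k\sum_i\rho_{X_i},\ \nu\Big)\le3\varepsilon\sqrt d.$$

Choose $u$ uniformly in $[1,1+T)$ and put $K=\lfloor u/h\rfloor$. Run (1) and (2) from the same uniformly chosen sample, with the same Brownian motion. Conditional on the samples, $(Y_u,y_K)$ is a coupling of $\frac1k\sum_i\rho_{X_i}$ and $\hat\rho$. Unconditionally, the initial point has law $\nu$. Lemma 8 therefore bounds the expected cost of this coupling by
$$e^{L(1+T)}\cdot4\sqrt{\delta d}=\varepsilon\sqrt d.$$
Adding the two bounds proves the theorem. ∎

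### 8.5 Proofs of Proposition 1 and Theorem 5

#### 8.5.1 Proof of Proposition 1

Write $\nu=\sum_iw_i\nu_i$ and $\varepsilon'=\varepsilon/9$. For $\rho=f\nu\in\mathcal B(s_\nu,\eta)$, let $w_i'=w_i\mathbb E_{\nu_i}f$ and $\rho_i=f\nu_i/\mathbb E_{\nu_i}f$. Then
$$\rho=\sum_iw_i'\rho_i,\qquad\sum_iw_i'J_{\nu_i}(\rho_i)=J_\nu(\rho)\le\eta d.$$
By (3), $W_1(\rho,\sum_iw_i'\nu_i)\le\varepsilon'\sqrt d$.

Take an $\varepsilon'^2$-net of the simplex in $\ell_1$ with at most $(3/\varepsilon'^2)^k$ points. Project the corresponding mixtures of the $\nu_i$ onto the ball of radius $\sqrt d/\varepsilon'$. One of these laws is within $2\varepsilon'\sqrt d$ of the projection of $\rho$. Lemma 5, applied with $\varepsilon'$, gives error $9\varepsilon'\sqrt d=\varepsilon\sqrt d$ from $C(\varepsilon)k$ samples. ∎

#### 8.5.2 Proof of Theorem 5

All constants in this proof depend only on $\ell$. Let $d=2m$. Consider arrays of signs $A_{i,j_1,\dots,j_\ell}$ with $1\le i\le m$ and $1\le j_1<\dots<j_\ell\le m$. Such an array has $D=m\binom m\ell$ entries and defines an $(\ell+1)$-linear form.

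By Hoeffding's inequality and a union bound over nets of the unit sphere, at least half of these forms are bounded by $C\sqrt m$ on unit vectors. A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all arrays. We can therefore choose at least $e^{D/8}/2$ arrays with bounded forms and pairwise Hamming distances at least $D/4$.

Let $P(z)=z/\max\{\|z\|,\sqrt m\}$, which is $m^{-1/2}$-Lipschitz. For each chosen array, define
$$G_A(z)=A(\cdot,P(z),\dots,P(z))\in\mathbb R^m.$$
Then $\|G_A\|\le C\sqrt m$, and $G_A$ is $C\ell$-Lipschitz.

Let $Z,Z'$ be independent standard Gaussians in $\mathbb R^m$. By sign symmetry, distinct multilinear monomials of degree $\ell$ in $P(Z)$ are orthogonal. For large $m$, each has second moment at least $cm^{-\ell}$. Hence $\mathbb E\|G_A(Z)-G_{A'}(Z)\|^2\ge c'm$ for distinct chosen arrays. Since the maps are bounded by $C\sqrt m$, it follows that
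$$\mathbb E\|G_A(Z)-G_{A'}(Z)\|\ge c_1\sqrt m.$$

Let $\nu_A$ be the law of $(Z,\ G_A(Z)+\frac{c_1}4Z')$. The function $(x,x')\mapsto\|x'-G_A(x)\|$ is $(1+C\ell)$-Lipschitz. Its mean is at most $c_1\sqrt m/4$ under $\nu_A$ and at least $3c_1\sqrt m/4$ under $\nu_{A'}$. Also,
$$H_{\nu_{A'}}(\nu_A)=\frac8{c_1^2}\,\mathbb E\|G_A(Z)-G_{A'}(Z)\|^2\le C_1d.$$

Rescale all these laws by one constant so that Assumption 1 holds, and call the resulting family $\mathcal F$. Its members are at pairwise $W_1$ distance at least $c_2\sqrt d$. They have positive, locally Lipschitz densities. As Lipschitz images of a Gaussian, they are $\alpha$-LSI for some $\alpha=\alpha(\ell)\in(0,1]$.

Choose $\varepsilon<\min\{1,c_2/36\}$ and $\eta=\alpha^2\varepsilon^2$. For $\nu\in\mathcal F$, inequality (3) shows that the constant estimator $\nu$ succeeds on all of $\mathcal B(s_\nu,\eta)$. This proves the first claim.

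An estimator as in the second claim identifies the member of $\mathcal F$ with probability at least $0.9$. Fano's inequality gives
$$nC_1d\ge0.9\log|\mathcal F|-\log2\ge c_3d^{\ell+1}.\qquad∎$$

### 8.6 Proof of Corollary 1

Let $\Pi'$ be the projection onto the ball of radius $R'=\varepsilon^{-1/3}\sqrt d$. On the event of Theorem 3,
$$W_2^2(\tilde\nu,\Pi'\nu)\le2R'\,W_1(\hat\nu,\nu)\le36\varepsilon^{2/3}d.$$
Moreover,
$$W_2^2(\Pi'\nu,\nu)\le\mathbb E_\nu(\|X\|-R')_+^2\le\frac{\mathbb E_\nu\|X\|^4}{16R'^2}\le\frac{\varepsilon^{2/3}d}{16}.$$
The triangle inequality gives $W_2^2(\tilde\nu,\nu)\le40\varepsilon^{2/3}d$.

By joint convexity and the formula for the KL divergence between translated Gaussians, the KL divergence between $\tilde\nu*\gamma_t$ and $\nu*\gamma_t$ is at most $W_2^2(\tilde\nu,\nu)/(2t)$ in either direction. This proves the KL bound. The score bound follows by integrating de Bruijn's identity
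$$\frac d{da}H_{\tilde\nu*\gamma_a}(\nu*\gamma_a)=-\frac12\,\mathbb E_{\nu*\gamma_a}\|s_{\tilde\nu*\gamma_a}-s_{\nu*\gamma_a}\|^2$$
over $a\ge t$. ∎
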